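# How few neighbors are enough? An L log L threshold for density estimation in spatial-temporal models

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the occupation time nearest neighbor estimator of the marginal density of a first-order stationary random field is consistent with no lower bound on the number $k$ of neighbors. For a stationary ergodic sequence of $T$ fields whose local time satisfies $\mathbb E\int L\log^+L<\infty$, it converges almost surely at almost every point, uniformly over $0<k\le o(T)$. This moment is critical, and the transition is abrupt. If the logarithm is replaced by a function of smaller order, a monotone sequence $k_T=o(T)$ gives almost everywhere strong consistency in all stationary geometrically α-mixing models with that moment if and only if $k_T/\log\log T\to\infty$. This growth already suffices without any local time. For almost complete convergence in these models, the critical moment is $L^2\log L$ and the threshold is $\log T$. For independent fields the transition is gradual, and we determine it as well.

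**Keywords** Spatio-temporal data · Nearest neighbors · Local times · Strong consistency · Maximal function

**Mathematics Subject Classification** 62G07 · 60J55 · 60F15

## 1 Introduction

The nearest neighbor density estimator of Loftsgaarden and Quesenberry (1965) needs a growing number of neighbors. For $T$ independent real observations and regular sequences $k_T=o(T)$, the condition for pointwise strong consistency is $k_T/\log\log T\to\infty$ (see Kiefer 1972; Moore and Yackel 1977; Biau and Devroye 2015). Mixing observations were treated by Boente and Fraiman (1988) under faster growth. Results that are uniform in the smoothing parameter, such as those of Einmahl and Mason (2005) for kernels, also bound that parameter from below.

Continuously observed paths carry more information. They can yield parametric rates (Castellana and Leadbetter 1986; Bosq 1997), and their local time is itself a density estimator (Bosq and Davydov 1999). Labrador (2008) replaced the count of neighbors by an occupation time, and Llop et al. (2011) adapted this idea to independent curves. Forzani et al. (2013) extended it to dependent random fields with a local time, and studied almost complete convergence for deterministic sequences $k_T\to\infty$.

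In this estimator $k$ is a volume, so it may be any positive real number. As $k\to0$ the estimator approaches the average of the local times, which obeys the law of large numbers. It is therefore consistent both for large $k$ and in the limit $k=0$. Is it consistent for every $k$ in between? The question also has a practical side, since Forzani et al. (2013) choose $k$ by cross-validation.

We show that the existence of the local time $L$ is not enough, and that the answer depends on the moment $\mathbb E\int L\,\Phi(L)$. The following table gives the results for strictly stationary sequences of first-order stationary fields, at almost every point.

| Convergence | Dependence | Every $k=o(T)$ works if $\Phi(u)$ is | Exact condition if $\Phi$ has smaller order |
|---|---|---|---|
| almost sure | geometric α-mixing | $\log u$ | $k_T/\log\log T\to\infty$ |
| almost complete | geometric α-mixing | $u\log u$ | $k_T/\log T\to\infty$ |
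| almost sure | independence | $\log u$ | $k_T\log\Phi(T)/\log\log T\to\infty$ |
| almost complete | independence | $u$ | $k_T\log\Phi(T)/\log T\to\infty$ |

The last column refers to unbounded nondecreasing $\Phi$ and monotone $k_T=o(T)$. It is necessary and sufficient for convergence in all models with the given moment. For independent fields we also characterize, model by model, strong consistency uniformly in $k$. To our knowledge these thresholds are new.

The role of domination in two-parameter limits goes back to Maker (1940) and Blackwell and Dubins (1963), and its link with $L\log L$ to Hardy, Littlewood and Stein (see Stein 1969). We use those ideas at the critical moment. Below it we need an exponential inequality that loses no logarithm under mixing, and fields with Cantor-like local times that defeat a prescribed deterministic sequence $k_T$.

Section 2 contains the dependence condition and a local consequence of it. Section 3 states the results, and Sect. 4 gives examples. Quoted results are collected in Appendix A, and the proofs are in Appendices B and C.

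## 2 Dependence notions

**Definition 1** For a sequence of random elements $\{\xi_t\}$, let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $m$, all $A\in\sigma(\xi_t:t\le m)$ and all $B\in\sigma(\xi_t:t\ge m+l)$. The sequence is *geometrically α-mixing* if $\alpha(l)\le a\rho^l$ for some $a>0$ and $0<\rho<1$.

A mixing bound says little about events of very small probability. This is why general exponential inequalities contain extra logarithms (Merlevède et al. 2009), and why conditions on joint densities are customary. At almost every point such conditions can be avoided. Write $I_{(x,h)}=[x-h,x+h]$.

**Lemma 1** *Let $\{\lambda_t\}$ be a strictly stationary, geometrically α-mixing sequence of random probability measures on $\mathbb R$. For almost every $x$ there is $C_x<\infty$ such that, for all $h>0$ and $l\ge1$,*
$$\mathbb E\lambda_1(I_{(x,h)})\le C_xh,\qquad \big|\operatorname{cov}\big(\lambda_1(I_{(x,h)}),\lambda_{1+l}(I_{(x,h)})\big)\big|\le C_x\,h\,\rho^{l/2}.$$

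The proof combines a covering argument with the random signs used by Rio (2017, Chap. 1) for integrated variances.

## 3 Density estimation

### 3.1 Setting and notation

Let $\mathcal X_1,\mathcal X_2,\dots$ be jointly measurable real random fields on $\mathbf S=[0,1]^d$. Using another rectangle only rescales $k$. The occupation measures are
$$\lambda_t(B)=\int_{\mathbf S}\mathbb I_B(\mathcal X_t(\mathbf s))\,d\mathbf s .$$
For real $0<k<T$ define
$$h_{T,k}(x)=\inf\Big\{h>0:\sum_{t=1}^T\lambda_t(I_{(x,h)})\ge k\Big\},\qquad \widehat f_{T,k}(x)=\frac{k}{2Th_{T,k}(x)}.$$
When local times exist, this is the estimator of Forzani et al. (2013). For fields that are constant in space and integer $k$, it is the classical estimator. Put
$$A_t(x,h)=\frac{\lambda_t(I_{(x,h)})}{2h},\qquad \bar A_T=\frac1T\sum_{t=1}^TA_t,$$
$$L_t(x)=\limsup_{n\to\infty}A_t(x,1/n),\qquad M_t(x)=\sup_{h>0}A_t(x,h).$$
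We write $L=L_1$ and $M=M_1$. Thus $L$ is the density of the absolutely continuous part of $\lambda_1$.

Let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing. We use the following assumptions.

- **H1** $\{\lambda_t\}$ is strictly stationary, and all the variables $\mathcal X_t(\mathbf s)$ have the same density $f$.
- **H2** $\lambda_1$ is a.s. absolutely continuous, so that $L$ is the local time.
- **H3** $\{\lambda_t\}$ is ergodic.
- **H3′** $\{\lambda_t\}$ is geometrically α-mixing.
- **H3″** The $\lambda_t$ are independent.
- **H4** $\{k_T\}$ is positive and monotone, in either direction, and $k_T/T\to0$.
- **H5** H2 holds and $\mathbb E\int_{\mathbb R}L\,\Phi(L)<\infty$.

H3′ holds when the sequence of whole fields is geometrically α-mixing.

Let $\bar k_T\ge1$ be any deterministic sequence with $\bar k_T/T\to0$, and set
$$D_T(x;\kappa)=\sup\big\{|\widehat f_{T,k}(x)-f(x)|:\ k>0,\ \kappa\le k\le\bar k_T\big\},$$
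with $\sup\emptyset=0$. A bound on $D_T$ covers every data-driven choice of $k$ in this range. We write $Y_T\to0$ a.co. (almost completely) if $\sum_TP(|Y_T|>\epsilon)<\infty$ for all $\epsilon>0$. Positive constants $c,C$ may change from line to line and may depend on $x$.

The next lemma is the usual duality with the kernel estimator (Moore and Yackel 1977).

**Lemma 2** *For $y>0$,*
$$\widehat f_{T,k}(x)\ge y\iff\bar A_T\big(x,k/(2Ty)\big)\ge y.\tag{1}$$
*Hence $D_T(x;\kappa_T)\to0$ a.s., or a.co., if for all $c_1,c_2>0$ the same is true of*
$$\sup\big\{|\bar A_T(x,h)-f(x)|:\ h>0,\ c_1\kappa_T\le Th\le c_2\bar k_T\big\}.\tag{2}$$

### 3.2 The critical moments: any number of neighbors

**Theorem 1** (No lower bound on $k$) *Assume H1 and H2, and let $J$ be a bounded open interval. For almost every $x\in J$:*

(a) *$D_T(x;0)\to0$ a.s. if H3 holds and $\mathbb E\int_JL\log^+L<\infty$;*

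(b) *$D_T(x;0)\to0$ a.co. if H3′ holds and $\mathbb E\int_JL^2\log^+L<\infty$, or if H3″ holds and $\mathbb E\int_JL^2<\infty$.*

For independent fields there is a converse for each individual model. It does not presuppose a local time.

**Theorem 2** (Characterization) *Assume H1 and H3″, and let $G=\{x:\mathbb EM(x)<\infty\}$.*

(a) *For almost every $x\in G$, $D_T(x;0)\to0$ a.s. For every $x\notin G$,*
$$\limsup_{T\to\infty}\ \sup_{0<k\le1}\widehat f_{T,k}(x)=\infty\quad a.s.$$

(b) *The restriction of $\lambda_1$ to $G$ is a.s. absolutely continuous, and $\mathbb E[L(x)\log^+L(x)]<\infty$ for almost every $x\in G$.*

*Remark 1* Convergence in probability does not detect this threshold. Under H1 and H2, Scheffé's lemma gives $\mathbb E|A_1(x,h)-L(x)|\to0$ as $h\to0$, for almost every $x$. With H3 and (1), it follows that $\widehat f_{T,k_T}(x)\to f(x)$ in probability for every deterministic $0<k_T=o(T)$.

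### 3.3 Below the critical moments

Under mixing, no weaker moment of the local time lowers the number of neighbors required.

**Theorem 3** (Mixing case)

(a) *Assume H1 and H3′. For almost every $x$, $D_T(x;k_T)\to0$ a.s. if $k_T/\log\log T\to\infty$, and a.co. if $k_T/\log T\to\infty$.*

(b) *Let $\Phi(u)=o(\log u)$, and let H4 hold with $\liminf k_T/\log\log T<\infty$. There is a model satisfying H1, H3′ and H5 in which, for every $x$,*
$$\limsup_{T\to\infty}\widehat f_{T,k_T}(x)>f(x)\quad a.s.$$

(c) *Let $\Phi(u)=o(u\log u)$, and let H4 hold with $\liminf k_T/\log T<\infty$. There is a model satisfying H1, H3′ and H5 in which $\widehat f_{T,k_T}(x)$ converges a.co. to $f(x)$ at no point $x$.*

Under independence, weaker moments do help.

**Theorem 4** (Independent case) *Put $\omega(u)=\log u$ for almost sure convergence and $\omega(u)=u$ for almost complete convergence. Let $\Phi=o(\omega)$ be unbounded, and assume H4. If*
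$$\frac{k_T\log\Phi(T)}{\log\omega(T)}\to\infty,\tag{3}$$
*then under H1, H3″ and H5, $D_T(x;k_T)\to0$ in the corresponding sense for almost every $x$. If (3) fails, there is a model satisfying H1, H3″ and H5 in which $\widehat f_{T,k_T}(x)$ converges to $f(x)$ in that sense at no point $x$.*

*Remark 2* In all these counterexamples the fields are strictly stationary in space and have 4-Lipschitz paths. Their density $f$ is positive and has bounded derivatives of all orders.

*Remark 3* For independent fields and $\Phi(u)\sim(\log u)^p$ with $0<p<1$, the exact condition for strong consistency is $k_T\to\infty$. For $\Phi(u)\sim\log\log u$, it is $k_T\log\log\log T/\log\log T\to\infty$. Theorem 3(a), applied to constant fields, shows that real geometrically α-mixing series need no more neighbors than independent ones at almost every point, with no condition on joint densities.

*Remark 4* Take $k_T=\lceil\log\log T\rceil$ and $v_T=\lceil k_T^{1/2}\rceil$ for $T\ge3$. The model of Theorem 3(b) meets the hypotheses of Theorem 1(b) in Forzani et al. (2013), so that statement requires a further condition. Its proof uses the summability of $\exp(-C\sqrt{k_T/v_T})$, which does not follow from $k_T/v_T\to\infty$.

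## 4 Examples

### 4.1 Smooth Gaussian curves

Let $d=1$, and let $\mathcal X$ be stationary Gaussian with $C^2$ paths and $\operatorname{var}\mathcal X'(0)>0$. By Rice's formula, its number $Z$ of critical points has finite mean. For almost every $y$,
$$L(y)=\sum_{s:\mathcal X(s)=y}|\mathcal X'(s)|^{-1},$$
and the sum has at most $1+Z$ terms. Convexity of $u\log^+u$ and a change of variables give
$$\int L\log^+L\le\log(1+Z)+\int_0^1\log^+\frac1{|\mathcal X'(s)|}\,ds .$$
The right side has finite mean, so Theorem 1(a) applies to every stationary ergodic sequence of such curves. Second moment arguments are unavailable here, since $\mathbb E\int L^2\ge\mathbb E|\mathcal X'(0)|^{-1}=\infty$.

### 4.2 Fields with a random level

Let $\mathcal X=U+\mathcal Y$, where $\mathcal Y$ is a first-order stationary field bounded by a constant and $U$ is an independent standard normal variable, with density $\varphi$. Then
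$$\mathbb E[L(x)\log^+L(x)]=\mathbb E\int\varphi(x-y)L^{\mathcal Y}(y)\log^+L^{\mathcal Y}(y)\,dy .$$
Theorems 1 and 2 therefore give an equivalence for independent copies of $\mathcal X$. We have $D_T(x;0)\to0$ a.s. for almost every $x$ if and only if $\mathcal Y$ has a local time with $\mathbb E\int L^{\mathcal Y}\log^+L^{\mathcal Y}<\infty$.

### 4.3 Pointwise moments do not suffice

Construct a Cantor set $F\subset[0,1]$ by removing, at step $m\ge1$, the middle proportion $(m+1)^{-2}$ of each remaining interval. Then $|F|=1/2$. Choose a gap $(u,v)$ with probability $2(v-u)$, and let $\mathcal X(\mathbf s)=u+(v-u)\{s_1+V\}$. Here $V$ is an independent uniform variable on $[0,1]$ and braces denote the fractional part. Each $L(x)$ is a bounded random variable.

Fix $x\in F$, and consider the sibling of the generation $m$ interval containing $x$. It contains the chosen gap with probability $2^{-m}/(m+1)$, and in that case $M(x)\ge2^{m-2}$. These siblings are disjoint, so $\mathbb EM(x)=\infty$ throughout $F$. Hence the integral in Theorem 1(a) cannot be replaced by the pointwise condition of Theorem 2(b).

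## 5 Conclusions

The moment $\mathbb E\int L\log^+L$ is the critical one for strong consistency of the occupation time estimator with an arbitrary number $k=o(T)$ of neighbors. When it is finite, ergodicity is enough. Below it, geometrically mixing fields require as many neighbors in the worst case as real observations do. Our lower bounds concern monotone sequences $k_T$. We have not treated the nonstationary model, in which an estimated mean function is subtracted first.

## Appendix A: Auxiliary results

**Theorem 5** (Stein 1970, Chap. I) *If $g\ge0$ is integrable and $g^*(x)=\sup_h(2h)^{-1}\int_{I_{(x,h)}}g$, then*
$$|\{g^*>u\}|\le\frac Cu\int g\,\mathbb I_{\{g>u/2\}}.$$
*Every family of nondegenerate intervals of bounded length has a countable disjoint subfamily whose fivefold enlargements cover the union of the family.*

**Theorem 6** (Hsu and Robbins 1947; Hoeffding 1963) *Averages of iid square integrable variables converge a.co. to their mean. If $Y$ is a sum of $n$ independent variables with values in $[0,1]$, then for $y>0$,*
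$$P(|Y-\mathbb EY|\ge y)\le2e^{-2y^2/n},\qquad P(Y\ge y)\le(e\,\mathbb EY/y)^y .$$

**Theorem 7** (Meyn and Tweedie 1993, Theorem 15.0.1; Bradley 2005, Theorem 3.7) *A strictly stationary, aperiodic, Harris recurrent Markov chain is geometrically α-mixing if it has an accessible atom whose return time has a finite exponential moment.*

We also use the standard bound $|\operatorname{cov}(Y,Y')|\le4\alpha(l)$ for variables bounded by one and separated by a lag $l$ (see Rio 2017, Chap. 1).

## Appendix B: Proof of main results

The next two lemmas are proved in Appendix C.

**Lemma 3** *Let $\{W_t\}$ be nonnegative, strictly stationary and geometrically α-mixing, with $\mathbb EW_1^2\log^+W_1<\infty$. Then $n^{-1}\sum_{t\le n}W_t\to\mathbb EW_1$ a.co.*

**Lemma 4** *Assume H1 and H3′. For almost every $x$ and every $\epsilon>0$ there are $c,C>0$ such that, for $n\ge2$ and $0<h\le1$,*
$$P\big(|\bar A_n(x,h)-\mathbb E\bar A_n(x,h)|>\epsilon\big)\le Ce^{-cnh}+Cn^{-3}.$$

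Call $x$ *regular* if, as $h\to0$, $A_1(x,h)\to L(x)$ a.s. and $\mathbb EA_1(x,h)\to f(x)$. Under H1 almost every $x$ is regular, by the theorems of Lebesgue and Fubini.

*Proof of Theorem 1* Let $A_t^{+,\delta}$ and $A_t^{-,\delta}$ be the supremum and infimum of $A_t(x,h)$ over $0<h<\delta$. Suppose that $x$ is regular and that $\mathbb EA_1^{+,\delta}<\infty$ for some $\delta$. Dominated convergence gives
$$\lim_{\delta\to0}\mathbb EA_1^{\pm,\delta}=\mathbb EL(x)=f(x).\tag{4}$$
Simultaneously for all $h<\delta$,
$$\frac1T\sum_{t\le T}A_t^{-,\delta}\le\bar A_T(x,h)\le\frac1T\sum_{t\le T}A_t^{+,\delta}.\tag{5}$$
Under H3, the ergodic theorem and Lemma 2 now give $D_T(x;0)\to0$ a.s. The convergence is almost complete if the two averages in (5) converge a.co. for all small $\delta$.

Put $g=L\mathbb I_J$. For $x\in J$ and small $\delta$, H2 gives $A_1^{+,\delta}\le g^*(x)$. Integrating the inequality of Theorem 5 yields
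$$\int_Jg^*\le|J|+C\int_JL\log^+(2L),$$
$$\int_J(g^*)^2\log^p(e+g^*)\le C\int_JL^2\log^p(e+L),\qquad p=0,1.$$
Take expectations. In (a), $\mathbb Eg^*(x)<\infty$ for almost every $x\in J$, as required. In (b), for almost every $x\in J$, Lemma 3 or Theorem 6 applies to both averages in (5). □

*Proof of Theorem 2* At regular points of $G$, (4) and (5) prove convergence.

If $k=\lambda_T(I_{(x,h)})>0$, then $k\le1$ and $h_{T,k}(x)\le h$. Hence, for $T\ge2$,
$$\sup_{0<k\le1}\widehat f_{T,k}(x)\ge M_T(x)/T .$$
For $x\notin G$ we have $\sum_TP(M_T(x)>yT)=\infty$ for every $y>0$. The second Borel–Cantelli lemma completes (a).

By (4), $\mathbb E\int_GL=\int_Gf=\mathbb E\lambda_1(G)$. So the singular part of $\lambda_1$ a.s. gives no mass to $G$.

For the last assertion we localize the argument of Stein (1969). For $m\ge1$ let $G_m=\{x\in[-m,m]:\mathbb EM(x)\le m\}$. Let $G_m'$ consist of those $x\in G_m$ such that $|G_m\cap Q|\ge|Q|/2$ for every dyadic interval $Q\ni x$ with $|Q|\le1/m$. By the density theorem, the sets $G'_m$ cover almost all of $G$.

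Put $g=L\mathbb I_{G_m'}$. For $u\ge m$, consider the maximal dyadic intervals $Q$ on which the mean of $g$ exceeds $u$. They are disjoint and cover $\{g>u\}$ up to a null set, and the mean of $g$ on each is at most $2u$. Each meets $G'_m$ and has length below $1/m$, because $\int g\le1$. Moreover $M>u/2$ on each. Therefore
$$\frac1u\int g\,\mathbb I_{\{g>u\}}\le2\sum_Q|Q|\le4\,|G_m\cap\{2M>u\}| .$$
Integration over $u\ge m$ gives
$$\int_{G'_m}L\log^+(L/m)\le8\int_{G_m}M .$$
The right side has finite expectation, which proves (b). □

*Proof of Theorem 3(a)* Let $\omega$ be as in Theorem 4, and let $x$ be a regular point at which Lemma 4 holds. Fix $\epsilon>0$ and put $\tau=1+\epsilon$. Take $c\le1$ in Lemma 4, and set $z_n=(2/c)\log\omega(n)$.

Let $B_n$ be the event that $|\bar A_n(x,h)-\mathbb E\bar A_n(x,h)|>\epsilon$ for some $h\in\{1,\tau^{-1},\tau^{-2},\dots\}$ with $nh\ge z_n$. For large $n$,
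$$P(B_n)\le C\sum_{i\ge0}e^{-cz_n\tau^i}+Cn^{-3}\log n\le C\omega(n)^{-2}+Cn^{-2}.\tag{6}$$
Fix $\delta<1$ so small that $|\mathbb EA_1(x,h)-f(x)|\le\epsilon$ for $h\le\delta$. The function $h\bar A_n(x,h)$ is nondecreasing in $h$. Hence, off $B_n$,
$$\tau^{-1}(f(x)-2\epsilon)\le\bar A_n(x,h)\le\tau(f(x)+2\epsilon)\quad\text{for }\ \tau z_n/n\le h\le\delta/\tau .\tag{7}$$

If $\omega(n)=n$, then (6) is summable. Since $k_T/z_T\to\infty$, the range in (7) with $n=T$ eventually contains the range in (2).

If $\omega(n)=\log n$, then (6) is summable along $n_j=\lceil\tau^j\rceil$. For $n_j\le T\le n_{j+1}$ we have
$$\frac{n_j}{n_{j+1}}\bar A_{n_j}\le\bar A_T\le\frac{n_{j+1}}{n_j}\bar A_{n_{j+1}},$$
and the ranges in (7) for $n_j$ and $n_{j+1}$ eventually contain the range in (2).

As $\epsilon$ is arbitrary, Lemma 2 concludes the proof in both cases. □

**A family of models.** For $i\ge1$, let $\nu_i$ be a probability on $[0,1]$ whose density is a step function bounded by $H_i\ge1$. Let integers $b_i\ge1$ and numbers $\pi_i>0$ satisfy
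$$\sum_{i\ge1}\pi_ib_i\le\frac12,\qquad\sum_{i\ge1}\pi_ie^{b_i/2}<\infty,\qquad\sum_{i\ge1}\pi_ib_i\Phi(H_i)<\infty.\tag{8}$$
Let $\nu_0$ be uniform on $[0,1]$, and put $b_0=1$ and $\pi_0=1-\sum_{i\ge1}\pi_i$. The quantile function $q_i$ of $(\nu_0+\nu_i)/2$ is 2-Lipschitz. A *field of type $i$* is
$$\mathbf s\mapsto U+q_i\big(2\operatorname{dist}(s_1+V,\mathbb Z)\big),$$
where $U$ is standard normal, $V$ is uniform on $[0,1]$, and the two are independent. Its occupation measure is $(\nu_0+\nu_i)/2$ shifted by $U$.

A *run* is formed by choosing type $i$ with probability $\pi_i$, drawing one field of that type, and repeating it $b_i$ times. Let $\{\mathcal X_t\}$ be the stationary concatenation of independent runs. Number the runs starting at positive times $1,2,\dots$. These runs are iid.

The type, $U$, $V$ and the remaining length of the run form a Markov chain. The end of a run is an atom, which is aperiodic because $b_0=1$. So (8) and Theorem 7 give H3′. If all $b_i=1$, the fields are independent. The field $\mathcal X_1$ has type $i$ with probability at most $\pi_ib_i$, so (8) also gives H5. The density $f$ is the convolution of $\varphi$ with a probability on $[0,1]$. This gives H1 and Remark 2.

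For any $x$ and any Borel set $F\subset[0,1]$,
$$P(x-U\in F)\ge c|F|.\tag{9}$$
The *time spent* by a run in a set is the sum of the occupation measures of that set over the fields of the run. The next lemma is proved in Appendix C.

**Lemma 5** *In such a model, fix $x$, $0<\gamma<1$ and $0<k_T=o(T)$. There are $y>f(x)$, an index $i_0$ and events $E_T$ with $\sum_TP(E_T^c)<\infty$ for which the following holds. On $E_T$, if the runs with number at most $T/2$ and type greater than $i_0$ together spend at least $\gamma k_T$ in $I_{(x,k_T/T)}$, then $\widehat f_{T,k_T}(x)\ge y$.*

*Proof of Theorem 3(b)* Write $\kappa_j=k_{2^j}$.

*Step 1: choice of scales.* We claim that there are $K\ge1$ and infinitely many powers of two $n$ such that
$$\kappa_j\le K\log n\quad\text{and}\quad\kappa_{j'}\le2\kappa_j\qquad\text{for }n/2<j\le j'\le n.\tag{10}$$
This is clear if $k_T$ is nonincreasing. Otherwise put $a_m=\kappa_{2^m}$. By hypothesis and monotonicity, for some $K\ge1$ we have $a_m\le Km\log2$ infinitely often. If $m\ge2$ satisfies this inequality and $a_m>2a_{m-1}$, then $m-1$ satisfies it too. Since $a_m\ge a_0>0$, such a descent stops after $O(\log m)$ steps. It stops at an index $m'$ with $a_{m'}\le2a_{m'-1}$, and $n=2^{m'}$ satisfies (10).

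*Step 2: a measure that is concentrated at all these scales.* Fix a large $n$ satisfying (10), and put $b=\lceil\log n\rceil$. For $n/2<j\le n$, let $m_j$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ not exceeding $\min_{n/2<j'\le j}\kappa_{j'}/(Kb)$. Then $m_j$ is nonincreasing and
$$\frac{\kappa_j}{4K}\le b\,m_j\le\kappa_j .\tag{11}$$

For $j=n/2+1$, cut $[0,b2^{-j}]$ into $1/m_j$ equal intervals. To pass from generation $j$ to $j+1$, keep the left half of each interval and cut it into $m_j/m_{j+1}$ equal intervals. Generation $j$ then consists of $1/m_j$ intervals of length $bm_j2^{-j}$, and their union $F_j$ has measure $b2^{-j}$.

Let $\nu$ be uniform on $F_n$. Its density is at most $2^n$, and it gives mass $m_j$ to every interval of generation $j$. By (11),
$$b\,\nu\big(I_{(z,\kappa_j2^{-j})}\big)\ge\frac{\kappa_j}{4K}\qquad\text{for }z\in F_j .\tag{12}$$

*Step 3: divergence.* Take such values $n_1<n_2<\cdots$, with the corresponding $b_i$ and $\nu_i$. Put $\pi_i=1/(n_ib_i)$ and $H_i=2^{n_i}$. Since $\Phi(2^n)/n\to0$, (8) holds if the $n_i$ are large and sparse enough. The ranges $(n_i/2,n_i]$ are disjoint.

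Fix $x$. For $j\in(n_i/2,n_i]$, let $R_j$ be the event that some run with number in $(2^{j-2},2^{j-1}]$ has type $i$ and $x-U\in F_j$. By (9),
$$P(R_j)\ge1-\big(1-c\,2^{-j}/n_i\big)^{2^{j-2}}\ge c/n_i .$$
These events are independent, and each range contributes at least $c/2$ to the sum of their probabilities. So a.s. infinitely many occur. On $R_j$, with $T=2^j$, (12) shows that the run spends at least $k_T/(8K)$ in $I_{(x,k_T/T)}$. Lemma 5 completes the proof. □

*Proof of Theorem 3(c)* By H4 there are $K\ge1$ and $T_i\to\infty$ such that $k_T\le Kb_i$ for all $T\le T_i$, where $b_i=\lceil\log T_i\rceil$. Let $\nu_i$ be uniform on $[0,r_i]$ with $r_i=6Kb_i/T_i$, and put $\pi_i=1/(T_ib_i)$. The bound $H_i=1/r_i$ satisfies $H_i\log H_i\le T_i$, so $\Phi(H_i)/T_i\to0$. Hence (8) holds after passing to a sparse subsequence.

Let $T_i/2<T\le T_i$, so that $k_T/T\le r_i/3$. A run of type $i$ with $x-U\in[r_i/3,2r_i/3]$ spends at least
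$$\frac{b_ik_T}{Tr_i}\ge\frac{k_T}{6K}$$
in $I_{(x,k_T/T)}$. By (9), such a run occurs among the first $\lfloor T/2\rfloor$ with probability at least $c/T_i$. Summing over $T$ and $i$, Lemma 5 gives $\sum_TP(\widehat f_{T,k_T}(x)\ge y)=\infty$. □

*Proof of Theorem 4*

*Sufficiency.* Since $\Phi=o(\omega)$, condition (3) forces $k_T\uparrow\infty$. Let $x$ be a regular point at which the maximal function of $\mathbb E[L\Phi(L)]$ is finite. Almost every $x$ qualifies. Put $u=n^{1/4}$ and write $\lambda_t(I_{(x,h)})=Z_t'+Z_t''$, where
$$Z_t'=\int_{I_{(x,h)}}L_t\,\mathbb I_{\{L_t\le u\}} .$$
Then $0\le Z_t'\le2hu$, $0\le Z_t''\le1$ and $\mathbb EZ_t''\le Ch/\Phi(u)$. For large $n$, uniformly in $h$, we have $\mathbb EZ_t''\le\epsilon h$, and Theorem 6 gives
$$P\Big(\Big|\sum_{t\le n}(Z'_t-\mathbb EZ'_t)\Big|>\epsilon nh\Big)\le2e^{-\epsilon^2\sqrt n/2},\qquad P\Big(\sum_{t\le n}Z_t''>\epsilon nh\Big)\le\Phi(u)^{-\epsilon nh/2}.$$
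Thus for large $n$ the bound of Lemma 4 holds with exponent $-cnh\log\Phi(n^{1/4})$, where we take $c\le1$. Consequently (6) and (7) hold with
$$z_n=\frac{2\log\omega(n)}{c\log\Phi(n^{1/4})}\ge1 .$$
If $n$ is within a constant factor of $T$ and $m=\lfloor n^{1/4}\rfloor$, then for large $T$
$$\frac{k_T}{z_n}\ge c\,\frac{k_m\log\Phi(m)}{\log\omega(m)}\to\infty .$$
The rest of the proof of Theorem 3(a) applies unchanged.

*Necessity for bounded $k_T$.* Use the constructions of Theorem 3(b) and (c) with $b_i=1$ and $K=\max(1,\sup_Tk_T)$. In (b), the second inequality of (10) holds for all large $n$, and the first was used only in the form $\kappa_j\le Kb$. In (c) we now have $H_i\le T_i$, so $\Phi(u)=o(u)$ suffices for (8). The resulting fields are independent.

*Necessity for $k_T\uparrow\infty$.* Choose $K\ge1$ and $T_i\to\infty$ with $T_{i+1}\ge T_i^2$ and
$$k_{T_i}\log\Phi(T_i)\le K\log\omega(T_i).$$
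Let $b_i=1$ and $\pi_i=\Phi(T_i)^{-2}$, and let $\nu_i$ be uniform on $[0,1/T_i]$. Then (8) holds along a subsequence.

Let $i$ be large and $\sqrt{T_i}<T\le T_i$. Put $r=\lceil k_T/(6K)\rceil$, so that $r\le k_T/(3K)$. Call a field a *hit* if it has type $i$ and $x-U\in[0,k_T/T]$. A hit spends at least $1/2$ in $I_{(x,k_T/T)}$.

Among the fields numbered in $(T/4,T/2]$, select $r$ disjoint groups of size at least $T/(8r)$. By (9), each group contains a hit with probability at least $c\pi_i\ge\Phi(T_i)^{-3}$. The event $R_T$ that all groups contain one therefore satisfies
$$P(R_T)\ge\Phi(T_i)^{-k_T/K}\ge1/\omega(T_i).$$
On $R_T$, the condition of Lemma 5 holds with $\gamma=1/(12K)$.

If $\omega(u)=u$, then $\sum_TP(R_T)=\infty$, and almost complete convergence fails. If $\omega(u)=\log u$, restrict $T$ to powers of two. The $i$th range contains at least $c\log T_i$ of them, and the corresponding events are independent. So infinitely many occur a.s., and almost sure convergence fails. □

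## Appendix C: Proof of the auxiliary lemmas

*Proof of Lemma 1* Let $J_1,\dots,J_m$ be disjoint intervals, and let $\sigma_i$ be the sign of $\operatorname{cov}(\lambda_1(J_i),\lambda_{1+l}(J_i))$. Averaging over independent symmetric signs $\varepsilon_i$ gives
$$\sum_i|\operatorname{cov}(\lambda_1(J_i),\lambda_{1+l}(J_i))|=\mathbb E_\varepsilon\operatorname{cov}\Big(\sum_i\varepsilon_i\lambda_1(J_i),\sum_i\varepsilon_i\sigma_i\lambda_{1+l}(J_i)\Big)\le4\alpha(l),$$
because both sums inside the covariance are bounded by one. Define
$$\Gamma(J)=\mathbb E\lambda_1(J)+\sum_{l\ge1}\rho^{-l/2}|\operatorname{cov}(\lambda_1(J),\lambda_{1+l}(J))| .$$
Then $\sum_i\Gamma(J_i)\le C_0$ for every disjoint family, with $C_0$ depending only on $a$ and $\rho$. By the covering statement in Theorem 5, the union of the intervals with $\Gamma(J)>u|J|>0$ has outer measure at most $5C_0/u$. Letting $u\to\infty$ shows that $\sup_h\Gamma(I_{(x,h)})/h<\infty$ for almost every $x$. □

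*Proof of Lemma 2* The function $h\mapsto\sum_t\lambda_t(I_{(x,h)})$ is nondecreasing and right continuous. So $h_{T,k}(x)\le h$ exactly when its value at $h$ is at least $k$, which is (1). Now apply (1) with $y=f(x)+\epsilon$, and with $y=f(x)-\epsilon$ when this is positive. □

Lemmas 3 and 4 use the following form of Bernstein's blocking method.

**Lemma 6** *Let $n\ge2$, and let $\{Z_t\}$ be strictly stationary with values in $[0,n]$ and $\alpha(l)\le a\rho^l$. Put $B=7/\log(1/\rho)$ and $b=\lceil B\log n\rceil$. Suppose that $\theta>0$ and $v\ge0$ satisfy*
$$\log\mathbb E\exp\Big(\pm\theta\sum_{t\le q}(Z_t-\mathbb EZ_t)\Big)\le qv\qquad\text{for }1\le q\le b .$$
*Then for $y\ge1$,*
$$P\Big(\Big|\sum_{t\le n}(Z_t-\mathbb EZ_t)\Big|>4y\Big)\le4e^{nv-\theta y}+12an^{-3}.$$

*Proof* Cut $\{1,\dots,n\}$ into consecutive blocks of length $b$, the last possibly shorter. Let $Y_1,\dots,Y_m$ be the centered sums over the odd blocks, so that $m\le n$ and $|Y_i|\le n^2$. Round $Y_i$ up to a multiple $Y_i'$ of $1/n$. Then $Y_i'$ takes at most $3n^3$ values.

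Replace $Y'_i$ by a copy independent of the past. Summing the mixing bound over the values of $Y_i'$ shows that this changes the distribution function of $Y'_1+\dots+Y'_i$ by at most $3n^3\alpha(b)$. By induction, making all the $Y_i'$ independent changes the distribution function of their sum by at most $3n^4\alpha(b)\le3an^{-3}$.

The total rounding error is at most $1\le y$. So the exponential Markov inequality gives
$$P\Big(\sum_iY_i>2y\Big)\le e^{nv-\theta y}+3an^{-3}.$$
The same argument applies to $-Y_i$ and to the even blocks. □

*Proof of Lemma 3* Statements of this type follow from the Fuk–Nagaev inequality of Rio (2017, Chap. 6). We give a direct proof.

Fix $0<\epsilon<1$, and put $u_n=\epsilon n/(6b)$ and $Z_t=\min(W_t,u_n)$. A centered sum of $q\le b$ terms is bounded by $\epsilon n/6$ and has variance at most $qb\,\mathbb EW_1^2$. So Lemma 6 applies with
$$\theta=\frac{3\log n}{\epsilon n},\qquad v=\theta^2e^{\theta\epsilon n/6}\,b\,\mathbb EW_1^2=\theta^2\sqrt n\,b\,\mathbb EW_1^2 .$$
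Here $nv\to0$. Taking $y=\epsilon n$ gives $P(|\sum_{t\le n}(Z_t-\mathbb EZ_t)|>4\epsilon n)=O(n^{-3})$. Also $\mathbb EZ_1\to\mathbb EW_1$.

At most $C(1+w)\log(e+w)$ indices $n$ satisfy $u_n<w$. By Markov's inequality,
$$\sum_nP\Big(\sum_{t\le n}(W_t-u_n)^+>\epsilon n\Big)\le\frac1\epsilon\sum_n\mathbb E(W_1-u_n)^+\le C\,\mathbb E\big[W_1(1+W_1)\log(e+W_1)\big]<\infty .\qquad\square$$

*Proof of Lemma 4* Take $x$ as in Lemma 1. Put $Z_t=\lambda_t(I_{(x,h)})\in[0,1]$ and $Y=\sum_{t\le q}Z_t$, where $q\le b$.

We count index tuples, in the spirit of Doukhan and Louhichi (1999). In each term of the expansion of $Y^p$, $p\ge2$, keep one factor with the smallest index and another with the largest, and bound the remaining factors by one. This gives
$$\mathbb EY^p\le p(p-1)\,q\sum_{l=0}^{b-1}(l+1)^{p-2}\,\mathbb EZ_1Z_{1+l}.$$
By Lemma 1, $\mathbb EZ_1Z_{1+l}\le C(h\rho^{l/2}+h^2)$ for all $l\ge0$. Fix $\theta_0>0$ with $e^{\theta_0}\rho^{1/2}<1$. For $0<\theta\le\theta_0$,
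$$\log\mathbb Ee^{\pm\theta(Y-\mathbb EY)}\le\sum_{p\ge2}\frac{\theta^p\,\mathbb EY^p}{p!}\le q\theta^2\sum_{l<b}e^{\theta(l+1)}\mathbb EZ_1Z_{1+l}\le Cq\theta^2h\big(1+hbe^{\theta b}\big).$$
We apply Lemma 6 with $y=\epsilon nh/2$. The case $y<1$ is covered by enlarging $C$.

If $h\le n^{-1/2}$, then $hbe^{\theta b}$ is uniformly bounded for $\theta\le1/(4B)$. A sufficiently small constant $\theta$ therefore gives $nv-\theta y\le-cnh$.

If $n^{-1/2}<h\le1$, take $\theta=\theta_1/b$ with $\theta_1$ a small constant. Then $v\le C\theta^2hb$, and
$$nv-\theta y\le-cnh/b\le-c\sqrt n/\log n .$$
So the probability is $O(n^{-3})$ in this case. □

*Proof of Lemma 5* Since $0<f(x)<1/2$, we can choose $y\in(f(x),1/2]$ with $(1-\gamma)y<f(x)$. Let
$$W_t=\mathbb I_{\{\mathcal X_t\text{ has type at most }i_0\}}\ \inf_{0<h<\delta}A_t(x,h).$$
The densities of the $\nu_i$ are step functions, and $x-U$ a.s. avoids their jumps. So monotone convergence gives $\mathbb EW_1\uparrow f(x)$ as $i_0\to\infty$ and $\delta\to0$. Fix $i_0$ and $\delta$ with $\mathbb EW_1>(1-\gamma)y$. The sequence $\{W_t\}$ is then bounded, strictly stationary and geometrically α-mixing.

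Put $h=k_T/(2Ty)\ge k_T/T$. For the finitely many $T$ with $h\ge\delta$, let $E_T=\emptyset$. Otherwise let $E_T$ be the event that $\sum_{t\le T}W_t\ge(1-\gamma)yT$ and that the first $\lfloor T/2\rfloor$ runs end by time $T$.

The first requirement fails with summable probabilities, by Lemma 3. So does the second, because run lengths have mean at most $3/2$, and both they and the initial delay have an exponential moment.

On $E_T$, under the condition of the lemma, we add the contributions of the types up to $i_0$ and above $i_0$:
$$\sum_{t\le T}\lambda_t(I_{(x,h)})\ge2h(1-\gamma)yT+\gamma k_T=k_T .$$
By (1), $\widehat f_{T,k_T}(x)\ge y$. □
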